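# Goal-Competent Agents Are Polynomial-Time World Simulators in Every Environment, without Resets

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that a goal-competent agent can stand in for its environment. Suppose that an agent, offered two trajectories to aim for, rarely picks one that is far less likely than the other. From polynomially many such choices we generate a trajectory of any given policy, in which no event is more than polynomially likelier than in reality, up to a small additive error. Whatever can be learned with high confidence from the environment can therefore be learned from the agent alone, with polynomial overhead. The environment may be non-Markov, non-stationary and irreversible, and it is never reset. Our simulator rewinds the learner instead, and we prove that this is necessary.

## 1. Introduction

Can an agent pursue many goals without paying for a model of its world? One part of this question concerns information: does the agent's behaviour determine a model? The other concerns computation: can that model be run at a cost comparable to the agent's own? The second part decides whether model-free methods offer a real shortcut.

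Richens et al. (2025) studied finite, communicating, fully observed environments. They recover each transition probability from the agent's choices between goals that repeat the transition many times.

Goyal and Yadav (2026) carried this argument to POMDPs. A history cannot be revisited, so they assume episodic resets. Regenerating a history $h$ takes about $1/\rho(h)$ episodes, where the coverage probability $\rho(h)$ is typically exponentially small. They argue that resets are needed in general, and place irreversible environments beyond the reach of extraction.

Their later work (Goyal and Yadav, 2027) dispenses with resets in finite communicating POMDPs, where a relative regret bound determines the stationary law of the observations. That result uses goals of unbounded depth. As its authors note, it supplies neither a finite bank of goals nor an efficient algorithm.

In this work we answer the computational question for arbitrary environments. We give one polynomial-time algorithm that turns an agent's choices into experience. Any learning algorithm can be run on that experience, so there is no need to design new goals for each quantity that one wants to extract.

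## 2. Our Contributions

**(i) Simulation from binary choices.** We simulate $n$ steps of any policy, after any possible history, in polynomial time (Theorem 4.1). The cost does not depend on $\rho(h)$, on a number of hidden states, or on a mixing time. The agent may misjudge every comparison by a polynomial factor. It may also fail completely on a small inverse-polynomial fraction of comparisons.

**(ii) Extraction reduces to learning.** Every high-confidence guarantee for learning from one trajectory becomes a guarantee for extraction from an agent (Corollary 4.2).

**(iii) Efficient forecasts.** Polynomially many choices yield a predictive kernel whose total excess log-loss over $n$ real steps is logarithmic in $n$ (Theorem 4.3).

**(iv) Necessity of rewinding.** A simulator that must commit to each observation before seeing the next action needs $2^{\Omega(n^{1/3})}$ queries, even in POMDPs with $O(n)$ states (Theorem 4.4).

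## 3. Setup and Definitions

### 3.1. Environment

Let $\mathcal A$ and $\mathcal O$ be finite sets of actions and observations, with $d=|\mathcal O|\ge2$. An **environment** is any predictive kernel $K(h,a)\in\Delta(\mathcal O)$, defined for histories $h\in(\mathcal A\times\mathcal O)^*$ and actions $a$. POMDPs are a special case. The **coverage probability** of $h=(a_1,o_1,\dots,a_L,o_L)$ is

$$\rho(h)=\prod_{t=1}^L K(h_{<t},a_t)(o_t).$$

### 3.2. Policies, Learners and Rewinding

Fix a history $h$ with $\rho(h)>0$, possibly empty, a horizon $n\ge1$, and a deterministic policy $\pi$. For $v\in\mathcal O^{\le n}$, let $h_v$ be the extension of $h$ in which $\pi$ chooses the actions and the observations are $v$. Put

$$p(v)=\rho(h_v)/\rho(h).$$

Restricted to $\mathcal O^n$, this is the true law of the next $n$ observations.

A **learner** is a policy that also produces an output. We treat randomized policies and learners by drawing their seed first. Our algorithms may evaluate $\pi$ on any history, which we call **rewinding** it. They never interact with the environment.

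### 3.3. Goals

A **path switch** is a goal consisting of two histories $x,y$, listed in lexicographic order. The agent declares one of them, and succeeds if its trajectory begins with the declared history. The best success probability is $\max\{\rho(x),\rho(y)\}$. A **query** presents a path switch and reads the declaration.

The declaration does not affect the environment, like the report bit of Nayebi (2026). When observation probabilities are bounded below, the first physical action can replace it (Proposition A.1).

### 3.4. Competence and Bounded Agents

Fix $\gamma\in(0,1]$. The agent **blunders** on a path switch if it declares $x$ although $\rho(x)<\gamma\rho(y)$. It is **$\gamma$-competent** if it never blunders. A deterministic agent with relative regret at most $\delta<1$, as in Richens et al. (2025) and Goyal and Yadav (2027), is $(1-\delta)$-competent. An additive regret bound would say nothing about long path switches.

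We need competence only on average.

**Definition 3.1 (Blunder rate).** Let $\lambda(\varnothing)=1$, and let $\lambda(vo)=p(v)$ for $|v|<n$ and $o\in\mathcal O$. Draw $u,u'$ independently from the distribution $\lambda/(1+nd)$. We write $\mathrm{err}$ for the probability that the agent blunders on the switch between $h_u$ and $h_{u'}$.

Apart from the empty string, a draw is a real trajectory cut at a random time and followed by one uniformly random observation. For a randomized policy, $\mathrm{err}$ is averaged over the seed.

## 4. Main Results and Discussion

Throughout, put

$$B=\lceil 8d(n+1)/\gamma\rceil .$$

The algorithms receive $h,n,\gamma$ and black-box access to the agent and to $\pi$. Their running time is polynomial in $|h|$ and in the stated number of calls.

**Theorem 4.1 (Simulation).** *For every $\beta\in(0,1/2)$, a randomized algorithm makes at most $R=\mathrm{poly}(B,\log(1/\beta))$ calls and outputs $\hat w\in\mathcal O^n$ with the following property. In every environment and for every $E\subseteq\mathcal O^n$,*

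$$\Pr(\hat w\in E)\le B^{12}\,p(E)+\beta+R\cdot\mathrm{err}. \tag{1}$$

The bound covers all events, including those that the algorithm could not describe or test. In particular, it covers the event that a learner is misled.

**Corollary 4.2 (Learning from the agent).** *Suppose a learner interacts with the environment for $n$ steps and gives an incorrect output with probability at most $\eta$, for any notion of correctness. On the simulated trajectory, its output is incorrect with probability at most $B^{12}\eta+\beta+R\cdot\mathrm{err}$.*

*Proof.* For each seed, apply (1) to the set of observation strings that produce an incorrect output. Then average over seeds. □

When the learner's sample size grows like $\log(1/\eta)$, absorbing $B^{12}$ costs only a logarithmic factor in $n$.

For example, suppose that $\tau$ uniformly random actions bring the hidden state of a POMDP within total variation $\epsilon$ of a distribution $\sigma$, from any start. Let the learner alternate $\tau$ random actions with a fixed test, $r$ times. By the Azuma–Hoeffding inequality, the observed frequency is within $2\epsilon$ of the test's success probability from $\sigma$, except with probability $2e^{-2r\epsilon^2}$. Thus $r=O(\epsilon^{-2}\log(B/\beta))$ simulated trials recover this stationary probability from a competent agent.

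In the same way, a high-confidence estimator of hidden parameters becomes an extractor for them under its own assumptions. Spectral estimators for POMDPs are an example (Azizzadenesheli et al., 2016).

We can also predict what happens in the real environment.

**Theorem 4.3 (Forecasting).** *A randomized algorithm defines a kernel $q(\cdot\mid v)$, each value of which is computed with $\mathrm{poly}(B)$ calls. In every environment, the resulting law $q$ on $\mathcal O^n$ satisfies*

$$\mathbb E\,\mathrm{KL}(p\,\|\,q)\le L:=13\ln B+\mathrm{poly}(B)\cdot\mathrm{err}. \tag{2}$$

*Consequently, along a real trajectory $w\sim p$,*

$$\frac1n\sum_{t=1}^n\mathbb E\,TV\big(p(\cdot\mid w_{<t}),\,q(\cdot\mid w_{<t})\big)\le\sqrt{\frac{L}{2n}}. \tag{3}$$

*Proof of Theorems 4.1 and 4.3.* See Appendix A.2. The main ideas follow. □

### 4.1. Strategy of the proof

View $\mathcal O^{\le n}$ as a tree. If we knew each $p(v)$ within a polynomial factor, the backtracking walk of Sinclair and Jerrum (1989) would sample from it. The agent supplies only comparisons, so the main task is to construct a numerical scale.

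We obtain the scale by counting. Choose some reference nodes, called *pivots*, and let $T$ be the subtree of nodes that the agent prefers to at least one pivot. Each level of the full tree has total probability one. Hence the least likely pivot has probability at most about $1/|T|$, and so does every node outside $T$.

There is a matching lower bound. If a real trajectory leaves $T$ with noticeable probability, then many nodes just outside $T$ have probability at least about $1/|T|$. A tournament among random boundary nodes finds one of them. It becomes a new pivot, and its probability is known within a polynomial factor.

We alternate two steps. The current scale lets us sample from $T$ and count it, and the count extends the scale to a larger subtree. Each pivot is calibrated against the total probability one, so errors do not accumulate from pivot to pivot. The subtree grows geometrically, and after polynomially many stages it contains most real trajectories.

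### 4.2. Distinction from Earlier Extraction

#### 4.2.1. Object of Recovery

Earlier procedures estimate specified probabilities, whereas Theorem 4.1 produces a generative model. If the agent and policy are small circuits, so is the simulator. An environment whose plausible trajectories are computationally hard to generate therefore admits no efficient competent agent. Conversely, a model that computes every $\rho(x)$ within a factor $C$ gives a $C^{-2}$-competent agent.

Some distortion in (1) is unavoidable. Let the first observation be a coin with odds $\gamma:1$ in an unknown direction, and let all later coins be fair. An agent that treats every coin as fair is $\gamma$-competent in both cases. The factor in (1) must therefore be $\Omega(1/\gamma)$ for small $\beta$.

The same example shows that a single prescribed forecast can stay inaccurate, in keeping with the coverage collapse of Goyal and Yadav (2026). By (3), this happens at a vanishing fraction of steps.

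#### 4.2.2. Why Direct Approaches Fail

- **Sampling one step at a time.** A competent agent may always prefer heads when a coin is fair. Errors of constant size at each step give exponential distortion over a trajectory.
- **Chaining comparisons.** Measuring each pivot against the previous one can lose a factor $\gamma$ at every link.
- **Ranking all trajectories.** The $i$-th most likely outcome has probability at most $1/i$ (Wyner, 1972), so a complete ranking gives a predictor. However, there are $d^n$ trajectories to rank.

### 4.3. Why Rewinding Is Necessary

Our algorithms evaluate $\pi$ on histories that they later abandon. Call a procedure **straight-line** if it cannot do this: it is told action $a_t$ only at step $t$, and must then output its observation or forecast for that step. It may query the agent on any path switches.

**Theorem 4.4 (Straight-line extraction is exponentially expensive).** *Let $\gamma\in(0,1)$, let $n,k,Q\ge1$ be integers, and put $b=(1-\gamma)/(4k)$. For every straight-line procedure making at most $Q$ queries, there are a POMDP with $O(n+k)$ states and binary actions and observations, a $\gamma$-competent agent, and an action sequence such that:*

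1. *If the procedure is a simulator, some event of true probability at most $e^{-b^2n/8}$ has simulated probability at least $1-e^{-b^2n/8}-2Q2^{-k}$.*
2. *If it is a forecaster, its expected average total variation error is at least $b/2-2Q2^{-k}$.*

*Proof.* See Appendix A.2. □

Fix $\gamma$ and take $k=\lceil n^{1/3}\rceil$. Then a straight-line version of Theorem 4.1 needs $2^{\Omega(n^{1/3})}$ queries. Taking $k=\Theta(\log Q)$ shows that a forecaster with no access to the policy has error $\Omega(1/\log Q)$. Access to $\pi$ is thus essential to both positive results.

## 5. Related Work

Cifuentes (2026) extends the theorem of Richens et al. (2025) to stochastic agents, to goals of width two, and to POMDPs with goals on hidden states. Nayebi (2026) recovers test probabilities under average regret by comparing tests with lotteries of known probability.

The closest work is Goyal and Yadav (2027). They use two-path goals to characterize when two POMDPs admit agents with the same first actions, and they build lotteries from parity tests under positive emissions. Their prediction guarantees are asymptotic. Ours use polynomial depth and time and require no lotteries, finite state space or communication. Their stationary-law theorem does not need our declaration bit or positive emissions.

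Our walk and its conductance analysis are due to Sinclair and Jerrum (1989). Rohatgi et al. (2025) apply that walk to language generation with imperfect verifiers. Both assume numerical estimates. Measuring nested level sets by sampling recalls nested sampling (Skilling, 2006), and our tournament step follows Ajtai et al. (2016).

Fotakis et al. (2022) sample from random pairwise comparisons whose odds reveal exact probability ratios. Liu and Moitra (2024) learn hidden Markov models from exact conditional samples. To our knowledge, sampling from adversarially imprecise comparisons alone is new.

## 6. Conclusion

An agent that can roughly compare the feasibility of two trajectories is, up to polynomial overhead, a simulator of its environment. The result needs no structure in the world, only the ability to rewind the learner.

Our exponents are large and we have not tried to make the algorithm practical. The lower bound also uses about as many states as steps. It remains open whether efficient straight-line extraction is possible when the horizon greatly exceeds the number of hidden states.

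## A. Appendix

### A.1. Variants of the Query Model

#### A.1.1. Selection by a Physical Action

Suppose there is no declaration. If two histories begin with different actions, the goal of realizing either one still forces a choice.

**Proposition A.1.** *Suppose $|\mathcal A|\ge2$ and every conditional observation probability is at least $\kappa>0$. Let $\ell=|h|+n$ and*

$$m=1+\big\lceil\kappa^{-1}\big(\ell\ln(1/\kappa)+\ln(1/\gamma)\big)\big\rceil .$$

*Let a deterministic agent achieve at least $\gamma$ times the optimum on all such goals of depth at most $m$. Then $2m$ first-action queries implement each comparison that our algorithms use, with competence $\gamma^2\kappa$.*

*Proof.* All nonempty histories $h_v$ have the same first action. Fix a history of length $m$ with a different first action, and let $r_i$ be its prefix of length $i$.

Define the *level* of a nonempty $x=h_v$ as the least $i\ge1$ for which the agent selects $x$ over $r_i$. It exists because

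$$\rho(r_m)\le(1-\kappa)^m<\gamma\kappa^\ell\le\gamma\rho(x).$$

If $x$ has level $i$, then

$$\gamma\rho(r_i)\le\rho(x)\le\rho(r_{i-1})/\gamma\le\rho(r_i)/(\gamma\kappa),$$

where $\rho(r_0)=1$. Selecting the history of smaller level, with ties broken arbitrarily, is therefore $\gamma^2\kappa$-competent. The empty history is always selected. □

Some assumption is needed here. If the other first action leads to a deterministic world, every comparison is against probability zero or one. An optimal agent can answer these without revealing anything about $p$.

#### A.1.2. Stochastic Agents

Caching answers turns a stochastic agent into a random deterministic agent. Our bounds are linear in $\mathrm{err}$, so they hold with $\mathrm{err}$ averaged over the agent's randomness.

Suppose instead that the agent only achieves $1/2+\theta$ times the optimum in expectation. If $\rho(x)<\theta\rho(y)$, it declares $x$ with probability at most $(1/2-\theta)/(1-\theta)\le1/2-\theta/2$. A majority of $r$ queries then has blunder rate at most $e^{-r\theta^2/2}$ for $\gamma=\theta$. The threshold $1/2$ is sharp, since a fair coin attains it.

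#### A.1.3. Large Observations

The proofs use only the tree structure. Suppose observations are strings of $s$ bits, and a branch of a goal may end partway through an observation. Then the theorems apply with $d=2$ and horizon $ns$, and the cost is polynomial in $s$.

### A.2. Proofs of the Theorems

**Proof of Theorems 4.1 and 4.3.** Steps 1–5 assume that the agent never blunders. Step 6 removes this assumption.

A node $u$ **beats** $v$ if the agent declares $h_u$ in the switch between $h_u$ and $h_v$. Every node also beats itself. Of any two nodes, one beats the other, and

$$u\text{ beats }v\ \Longrightarrow\ p(u)\ge\gamma p(v). \tag{4}$$

Write $u\succeq v$ if $v$ is a prefix of $u$. Summing level by level gives

$$\sum_{u\succeq v}p(u)\le(n+1)p(v). \tag{5}$$

The algorithm has stages $j=0,\dots,B^5$. Each randomized subroutine is given failure probability $\zeta=\beta/B^6$ and a fixed polynomial time limit, after which it returns a default value. There are at most $n+4$ subroutines per stage, so their failure probabilities sum to at most $\beta$.

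**1. Subtrees and weights.** At the start of stage $j$ we hold pivots $z_0=\varnothing,z_1,\dots,z_j$ and integers $1=M_{-1}\le M_0\le\dots\le M_{j-1}\le d^{n+1}$. Define

$$T_j=\{v:\text{ every nonempty prefix of }v\text{ beats at least one of }z_0,\dots,z_j\},\qquad N_j=|T_j|.$$

These sets contain the root, are closed under prefixes, and increase with $j$.

The *boundary* of $T_j$ consists of the nodes outside $T_j$ whose parents lie in $T_j$. Its total $p$-mass, denoted $\mu_j$, is the probability that a real trajectory leaves $T_j$.

For $v\in T_j$, set $U(v)=1/M_{i-1}$, where $i$ is the least index with $v\in T_i$. Then $U(\varnothing)=1$, and $U$ never increases from parent to child. Membership in $T_j$ and the value of $U$ can be computed with $n(j+1)$ queries.

Whatever the pivots are,

$$v\notin T_j\ \Longrightarrow\ p(v)\le\frac{n+1}{\gamma^2N_j}\le\frac{B^2}{N_j}. \tag{6}$$

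To see this, let $z$ be a pivot of least probability. By (4), every node of $T_j$ has probability at least $\gamma p(z)$. Hence (5) gives $N_j\gamma p(z)\le n+1$. If $v\notin T_j$, then $z$ beats some prefix of $v$, so $p(v)\le p(z)/\gamma$. This proves (6).

Call stage $j$ **calibrated** if, for every $0\le i<j$,

$$N_i/2\le M_i\le N_i\qquad\text{and}\qquad p(z_{i+1})\ge\frac{\gamma^2}{2dBN_i}. \tag{7}$$

Stage $0$ is calibrated. In every calibrated stage,

$$B^{-4}U(v)\le p(v)\le B^2U(v)\qquad(v\in T_j). \tag{8}$$

Indeed, on $T_0$ we have $U=1$ and $\gamma\le p\le1$. Now let $v\in T_i\setminus T_{i-1}$ with $i\ge1$. The upper bound follows from (6) and $M_{i-1}\le N_{i-1}$. Each of $z_0,\dots,z_i$ has probability at least $\gamma^2/(2dBN_{i-1})$. Therefore $p(v)\ge\gamma^3U(v)/(4dB)\ge B^{-4}U(v)$.

For the current stage, put

$$W(v)=\sum_{u\in T_j,\ u\succeq v}U(u).$$

By (5) and (8),

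$$1\le W(\varnothing)\le B^5,\qquad W(v)\le B^7U(v). \tag{9}$$

**2. Sampling in a calibrated stage.** For $v\in T_j$, let $\nu_v(u)=U(u)/W(v)$ on the subtree of $T_j$ rooted at $v$.

Run the following walk from $v$. At a node $u$, propose its parent or one of its $d$ children, each with probability $1/(2d+2)$. If the proposed node $u'$ lies in the subtree, move there with probability $\min\{1,U(u')/U(u)\}$. In every other case, stay. The walk is lazy and reversible with respect to $\nu_v$.

Let $A$ be a set of nodes in the subtree with $v\notin A$, and consider the nodes $u\in A$ whose parents are outside $A$. Their subtrees cover $A$, so (9) gives $\nu_v(A)\le B^7\sum_u\nu_v(u)$. Each such node sends stationary flow $\nu_v(u)/(2d+2)$ to its parent. The flow out of $A$ is therefore at least $B^{-8}\nu_v(A)$. For a set containing $v$, apply this bound to its complement. It follows that the conductance satisfies $\Phi\ge B^{-8}$.

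We use the following standard bound (Sinclair and Jerrum, 1989; Levin and Peres, 2017). After $t$ steps from $v$, a lazy reversible chain with conductance $\Phi$ and stationary law $\nu$ is within total variation

$$\tfrac12\,\nu(v)^{-1/2}(1-\Phi^2/2)^t$$

of $\nu$. Here $\nu_v(v)\ge B^{-7}$. Walks of polynomial length thus supply samples that we may treat as exact, charging the discrepancy to $\zeta$.

Next, draw $u\sim\nu_\varnothing$ and accept it with probability $1/(M_{j-1}U(u))$. Accepted nodes are uniform on $T_j$, and

$$\Pr(\text{accept})=\frac{N_j}{M_{j-1}W(\varnothing)}\ge B^{-5},\qquad \nu_\varnothing(\varnothing)=\frac1{W(\varnothing)}\ge B^{-5}.$$

The ratio of these two probabilities is $N_j/M_{j-1}$. By Hoeffding's inequality, polynomially many samples give an estimate $\hat N$ within a factor $1.1$ of $N_j$. Set

$$M_j=\max\{M_{j-1},\lceil\hat N/1.1\rceil\},$$

capped at $d^{n+1}$. This satisfies the first condition in (7).

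**3. Choosing the next pivot.** Suppose stage $j$ is calibrated and $\mu_j\ge1/B$. Call a boundary node *heavy* if its probability is at least $1/(2dBN_j)$.

There are at most $dN_j$ boundary nodes, so the heavy ones carry mass at least $1/(2B)$. By (6), there are at least $N_j/(2B^3)$ of them.

A *probe* draws a uniform $u\in T_j$ and a uniform $o\in\mathcal O$. It returns $uo$ if that is a boundary node, and is discarded otherwise. Each boundary node is returned with probability $1/(dN_j)$. A probe is therefore heavy with probability at least $B^{-4}$.

Draw $2kB^4$ probes, where $k\ge2$. Compare all pairs of retained probes, breaking ties between identical nodes by index. In any tournament, a vertex with the most wins reaches every other vertex by a chain of at most two wins. Select such a vertex, remove it, and repeat until $k$ probes have been selected. Let $z_{j+1}$ be a selected probe that loses to the most other selected probes.

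Call a node *rarely beaten* if a fresh probe returns a node beating it with probability less than $B^{-4}/16$. Chernoff bounds give two facts.

- Except with probability $e^{-k/4}$, at least $k$ probes are heavy.
- Except with probability $2kB^4e^{-k/24}$, every rarely beaten probe is beaten by fewer than $k/4$ other probes.

Take $k=O(\log(B/\zeta))$ large enough that both hold with probability at least $1-\zeta$.

A heavy probe remains at each of the $k$ selections. Applying (4) twice gives

$$p(z_{j+1})\ge\gamma^2/(2dBN_j),$$

so stage $j+1$ is calibrated.

Moreover, $z_{j+1}$ loses to at least $(k-1)/2\ge k/4$ probes, so it is not rarely beaten. At least $dN_jB^{-4}/16$ boundary nodes beat it, and all of them enter $T_{j+1}$. Hence

$$N_{j+1}\ge(1+B^{-4}/8)N_j. \tag{10}$$

Since $N_j\le d^{n+1}$, inequality (10) can hold for at most $16B^4(n+1)\ln d\le B^5$ stages. Unless a subroutine fails, there is therefore an index $j^\star\le B^5$ such that

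$$\text{stages }0,\dots,j^\star\text{ are calibrated and }\mu_{j^\star}<1/B. \tag{11}$$

The algorithm does not know $j^\star$.

**4. The simulator.** At each stage, estimate $\alpha_j=\nu_\varnothing(\mathcal O^n)$ within $B^{-7}/8$. Stop at the first stage whose estimate is at least $3B^{-7}/8$.

In a calibrated stage, (8) and (9) give

$$1-\mu_j\le B^2W(\varnothing)\alpha_j\le B^7\alpha_j.$$

Thus $\alpha_{j^\star}\ge B^{-7}/2$, and we stop no later than $j^\star$. At the stopping stage, $\alpha_j\ge B^{-7}/4$.

Now sample from $\nu_\varnothing$ until a node of length $n$ appears, and output it. This takes polynomially many attempts, except with probability $\zeta$. The probability of outputting $w\in T_j\cap\mathcal O^n$ is

$$\frac{U(w)}{\alpha_jW(\varnothing)}\le4B^{11}p(w)\le B^{12}p(w).$$

Adding the failure probabilities proves (1) for an agent that never blunders.

**5. The forecaster.** Take $\beta=1/B$ and run all stages. For each $j$ we define a kernel $q_j$.

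If $v\notin T_j$, let $q_j(\cdot\mid v)$ be uniform. Otherwise, run independent walks from $v$, and let $\hat x_o$ be the fraction that end in the subtree of $vo$. Set

$$q_j(o\mid v)=\frac{\hat x_o+1/(dn)}{\sum_{o'}\hat x_{o'}+1/n}.$$

The coins for each stage and depth are drawn in advance, so $q_j$ is a well-defined kernel. Whether or not the stage is calibrated, $q_j(o\mid v)\ge1/(2dn)$.

Use enough walks that, in a calibrated stage, all $\hat x_o$ are within $1/(dn)$ of $W(vo)/W(v)$, except with probability $\zeta$. Then

$$q_j(o\mid v)\ge\frac{W(vo)}{(1+1/n)W(v)}.$$

For $w\in T_{j^\star}\cap\mathcal O^n$, the product along $w$ telescopes:

$$q_{j^\star}(w)\ge\frac{U(w)}{e\,W(\varnothing)}\ge\frac{p(w)}{eB^7}. \tag{12}$$

Let $q$ be the uniform mixture of the laws $q_0,\dots,q_{B^5}$. Its conditionals, $q(o\mid v)=\sum_jq_j(vo)/\sum_jq_j(v)$, are computable in polynomial time.

Draw $w\sim p$. By (11), inequality (12) holds except with probability $\beta+1/B=2/B$. In all cases, $\ln(p(w)/q(w))\le n\ln(2dn)$. Since $B\ge32$,

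$$\mathbb E\,\mathrm{KL}(p\|q)\le\ln(B^5+1)+1+7\ln B+\frac{2n\ln(2dn)}B\le13\ln B.$$

**6. Agents that blunder.** Define a *corrected* agent by reversing every blunder. Run the algorithm on both agents with the same coins. The runs agree until a blunder is queried. We bound the probability of such a query in the calibrated stages of the corrected run.

Call each position of each walk a *slot*. For the forecaster, the prefixes of the real trajectory are also slots. Let $J$ be a polynomial bound on the number of slots.

By reversibility, a walk from $v$ is at $u$ at any given time with probability at most $U(u)/U(v)$. For a walk from the root, this is at most $B^4p(u)$, conditional on everything before that walk.

A forecasting walk starts at a real prefix of some fixed depth. Let $v$ be the ancestor of $u$ at that depth. Conditional on the calibration, the probability that a given slot of this walk holds $u$ is at most

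$$p(v)\,\frac{U(u)}{U(v)}\le B^6p(u).$$

The same bound holds for the real prefixes themselves. Thus, in every case, a given node $x$ is a child of the node in a given slot with conditional probability at most $B^6\lambda(x)$.

Every query compares either two probes, or a pivot and a prefix of a node whose weight is being computed. Such a prefix is the root or a child of a slot, because walks move along edges from the root or from a real prefix. Each probe is a child of the last slot of its own walk, and each nonroot pivot is an earlier probe. The two slots involved in a query therefore belong to different walks, or to a calibration walk and the real trajectory.

We may consequently multiply the conditional bounds. Counting the root as one additional slot, the probability of querying a blunder is at most

$$(J+1)^2B^{12}\sum_{(x,y)\text{ blundered}}\lambda(x)\lambda(y)\le(J+1)^2B^{14}\,\mathrm{err}. \tag{13}$$

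Unless a subroutine fails, the corrected simulator uses only calibrated stages. So (13) proves (1).

For the forecaster, (12) depends only on stages up to $j^\star$ and on the evaluation of $q_{j^\star}$ along $w$. Its failure probability increases by at most (13), and each failure costs at most $n\ln(2dn)$. This proves (2). The chain rule for relative entropy, Pinsker's inequality and Jensen's inequality give (3). □

**Proof of Theorem 4.4.** Divide time into blocks of $k$ steps, and let $m=k(\lceil n/k\rceil+1)$. Draw $a^\star\in\{0,1\}^m$ and $\theta\in\{-1,1\}^m$ uniformly and independently. The policy plays $a^\star$.

**The environment.** Observations lie in $\{-1,1\}$. If $t\le m$ and the first $t$ actions agree with $a^\star$, observation $t$ has mean $b\theta_t$. Otherwise it is fair. A counter and one absorbing state realize this as a POMDP with $m+2$ states.

Let $D(x)\le m$ be the length of the initial agreement between the actions of a history $x$ and $a^\star$. Then

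$$\rho(x)=2^{-|x|}\prod_{t\le D(x)}(1+b\theta_to_t).$$

**The agent.** Define $\tilde\rho(x)$ by keeping only the factors with $t\le k(\lfloor D(x)/k\rfloor-1)$. The agent declares the history with larger $\tilde\rho$, breaking ties lexicographically. At most $2k$ factors are omitted, so its competence is at least

$$\Big(\frac{1-b}{1+b}\Big)^{2k}\ge1-4kb=\gamma.$$

**Hiding the current block.** Consider a modified run in which queries made during block $i$ are answered with $D(x)$ replaced by $\min\{D(x),ik\}$. These answers depend only on the first $i$ blocks of $a^\star$ and the first $i-1$ blocks of $\theta$.

An answer can differ from the agent's only if a queried history agrees with $a^\star$ through block $i+1$. In the modified run, that block is independent of the query. The two runs therefore differ with probability at most $2Q2^{-k}$.

**Simulation.** Let

$$E=\Big\{\sum_{t\le n}\theta_to_t\le bn/2\Big\}.$$

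In the real environment, the summands are independent with mean $b$. Hoeffding's inequality gives $p(E)\le e^{-b^2n/8}$.

In the modified run, the outputs in block $i$ are determined by $a^\star$, the simulator's coins and the earlier blocks of $\theta$. The products $\theta_to_t$ are therefore independent fair signs, and $E$ has probability at least $1-e^{-b^2n/8}$.

**Forecasting.** In the modified run, the forecast at step $t$ is independent of $\theta_t$. The true probability of observing $1$ is $(1+b\theta_t)/2$, so the expected error is at least $b/2$.

In each case, subtract $2Q2^{-k}$ to return to the actual run. Averaging then gives a fixed pair $(a^\star,\theta)$ with the stated property. □

**Algorithm 1: Simulate a policy from the agent's choices**

```
pivots ← {empty string};  M[-1] ← 1
for j = 0, ..., B^5:
    define T_j and U from the pivots and M              (Step 1)
    estimate the weight fraction α_j of length-n nodes  (Steps 2, 4)
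    if the estimate is at least 3/(8·B^7):
        return a length-n node sampled in proportion to U
    estimate |T_j| and set M[j]                         (Step 2)
    sample boundary nodes and add a new pivot           (Step 3)
return an arbitrary string
```
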